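# Convexification of OPF on Unbalanced Radial Networks by Delta Connections

Claude

*Autonomous unpublished manuscript*

**Abstract**—On single-phase radial networks, two classical conditions make the convex relaxation of optimal power flow (OPF) exact however large the demand is. This paper extends both to unbalanced three-wire networks that have a lossless delta-connected reactive compensator at each bus and lines with proportional resistance and reactance matrices. For transposed lines with limits on three-phase totals, the feasible set is itself convex, with no condition on loads or costs. The standard relaxation for delta connections is shown to solve the compensated problem, which yields conditions for its voltage matrix to have rank one. Conversely, exactness under load over-satisfaction fails for every other line type. It also fails on four-wire networks, where a two-bus example disproves a published theorem. With power constrained phase by phase, the problem is NP-hard.

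## Nomenclature

| Symbol | Meaning |
|---|---|
| $j\to k$ | Line $k$, which joins bus $k$ to its parent $j$. |
| $U_j,\ J_j$ | Voltage and injected current in Clarke coordinates. |
| $s_j,\ \sigma_j$ | Injections of the three delta legs at bus $j$, and their sum. |
| $W,\ A_j$ | Relaxation of $UU^{\mathsf H}$, and the real part of $W_{jj}$. |
| $\zeta_k,\ G_k$ | Scalar and matrix factors of a line impedance, see (5). |
| $w_k,\ F_k$ | Voltage product across line $k$ and its bound, see (7). |
| $\mathbb I,\ \mathbf 1$ | Identity matrix and all-one vector. |

## I. Introduction

Optimal power flow is NP-hard even on single-phase trees [2]. Its conic relaxation [3] is nevertheless exact on such networks under either of two well-known conditions. The first is load over-satisfaction, meaning that injections have no lower bounds [4], [5]. The second, due to Gan, Li, Topcu and Low [6], allows fixed loads but restricts reverse flows and upper voltage limits. Neither restricts the size of the demand.

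Real feeders are unbalanced. Semi-definite programming (SDP) relaxations for them were developed in [7], [8]. The only exactness theorem we know that holds for them at every loading is that of Zhou, Chen and Low [9], which concerns wye networks whose critical buses are not adjacent. Recent work uses rank-one solutions of penalized problems [10] or linearizes the delta connections [11], [12]. A 2026 study of single-phase exactness lists the unbalanced case as still to be developed [13].

Zhao, Dall'Anese and Low [14] introduced a relaxation for delta connections. Zhou, Zamzam, Low and Sidiropoulos [1] proved that an OPF solution can be recovered from it whenever an optimal voltage matrix $W$ has rank one. They observed rank one numerically, and asked whether the sufficient condition of [9] extends to delta connections.

We answer this question, and we identify a class of unbalanced networks on which the single-phase theory holds. The starting point is that the three line-to-line voltage magnitudes at a bus are the sides of a triangle. Given the phase order, they determine the phasors up to one angle, just as one magnitude does in a single-phase network. The results are as follows.

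1. Give each bus a lossless reactive compensator in delta, and let each line have proportional resistance and reactance matrices. Then both single-phase conditions imply exactness (Theorem 1), and so does the condition of [9] (Corollary 1). The loads and the source may be unbalanced, and each line-to-line voltage has its own limits. The compensators play a role like that of phase shifters in meshed networks [4].
2. Let the lines be transposed and the limits apply to three-phase totals. Then the feasible set is convex without further conditions (Theorem 2). This covers converters with finite ratings and buses with no device. The same problem is NP-hard if balanced operation is imposed.
3. The relaxation of [1], [14] has the value of the compensated problem even when no compensator is installed. Under the conditions above its $W$ tends to rank one, and its infimum is attained exactly when compensators would save nothing (Theorem 3).
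4. Exactness under over-satisfaction fails for every other line type (Theorem 4). It fails with a neutral conductor, and the theorem of [9] is false as stated (Proposition 2). With per-phase power constraints, OPF is NP-hard even under over-satisfaction (Theorem 5).

Section II sets up the model. Sections III, IV and V prove the exactness results, the equivalence of the relaxations, and the converses.

## II. System Model

### A. Network Structure

The network is a tree on buses $0,\dots,n$, rooted at the substation $0$. Line $k$ has a symmetric impedance matrix $z_k\in\mathbb C^{3\times3}$ with $\operatorname{Re}z_k\succ0$ and $\operatorname{Im}z_k\succeq0$. Real and imaginary parts are taken entrywise. Except in Section V, all devices at buses $1,\dots,n$ are delta connected, so the three currents in each line sum to zero.

Let the columns of $T\in\mathbb R^{3\times2}$ be an orthonormal basis of $\mathbf 1^\perp$, and put
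$$\Gamma=\begin{bmatrix}1&-1&0\\0&1&-1\\-1&0&1\end{bmatrix},\qquad D=\Gamma T .$$
Then $D^{\mathsf T}D=3\mathbb I$, and the range of $D$ is the set of zero-sum vectors. For phase voltages $V_j$, let $U_j=T^{\mathsf T}V_j$. The line-to-line voltages are $DU_j$. In these coordinates line $k$ has impedance $\hat z_k=T^{\mathsf T}z_kT$, and we write $\hat y_{jk}=\hat y_{kj}=\hat z_k^{-1}$.

Let $s_0\in\mathbb C$ be the total injection at the substation. For $j\ge1$, let $s_j\in\mathbb C^3$ and $I_{\Delta,j}\in\mathbb C^3$ be the leg injections and leg currents. Write $s_j=p_j+\mathrm iq_j$, $\sigma_0=s_0$ and $\sigma_j=\mathbf 1^{\mathsf T}s_j$. The power flow equations are
$$U_0=U_{\rm ref},\qquad J_j=\sum_{k\sim j}\hat y_{jk}(U_j-U_k),\qquad s_0=J_0^{\mathsf H}U_0, \tag{1a}$$
$$D^{\mathsf T}I_{\Delta,j}=J_j,\qquad s_j+\mathrm i q_j^c=\operatorname{diag}(DU_jI_{\Delta,j}^{\mathsf H}),\qquad j\ge1. \tag{1b}$$
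The vector $q_j^c$ is explained below. With $A_j=\operatorname{Re}(U_jU_j^{\mathsf H})$, the line-to-line voltage limits are
$$(u_j^{\min})^2\le\operatorname{diag}(DA_jD^{\mathsf T})\le(u_j^{\max})^2 . \tag{2}$$
Problem **OPF** minimizes $f(s)$ subject to (1), (2), $s_j\in\mathcal S_j$ and $q^c=0$.

**Assumption 1.** The cost $f$ is finite and convex. Each $\mathcal S_j$ is closed and convex, and contains no ray along which $\sigma_j$ is constant. At each bus, every upper voltage limit is less than the sum of the other two lower limits. The source $U_{\rm ref}$ satisfies (2).

Any voltage band narrower than $\pm33\%$ qualifies. Under Assumption 1, every real $A\succeq0$ satisfying (2) is positive definite. Otherwise $A=aa^{\mathsf T}$, and since the entries of $Da$ sum to zero, one of their moduli equals the sum of the other two.

### B. Compensators

A *compensator* consists of three adjustable reactances in delta with zero total reactive power. It injects $\mathrm iq_j^c$, where $q_j^c\in\mathbb R^3$ and $\mathbf 1^{\mathsf T}q_j^c=0$. Problem **OPF-C** is OPF with such a $q_j^c$ as a free variable at each bus $j\ge1$. The next lemma is the Steinmetz balancing principle [15], stated for unbalanced voltages.

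**Lemma 1.** If $A_j\succ0$, then (1b) can be solved for $I_{\Delta,j}$ and a compensator setting $q_j^c$ if and only if $\sigma_j=J_j^{\mathsf H}U_j$.

*Proof:* Summing the second equation of (1b) gives necessity. For sufficiency, take $I_{\Delta,j}=DJ_j/3+\bar c\,\mathbf 1$, which satisfies the first equation. The loop current $\bar c$ adds $cDU_j$ to the leg powers. Since $A_j\succ0$, the vectors $\operatorname{Re}U_j$ and $\operatorname{Im}U_j$ are independent. Hence $D\operatorname{Re}(cU_j)$ ranges over all real zero-sum vectors. Choose $c$ to match the real parts of $s_j$. The remaining mismatch is imaginary and sums to zero. ∎

### C. Bus Injection Model

Replace $UU^{\mathsf H}$ by a matrix $W\succeq0$ with $W_{00}=U_{\rm ref}U_{\rm ref}^{\mathsf H}$. Set
$$A_j=\operatorname{Re}W_{jj},\qquad N_j=\sum_{k\sim j}(W_{jj}-W_{jk})\hat y_{jk}^{\mathsf H}.$$
We consider two relaxations. Both minimize $f(s)$ over such $W$ subject to (2), $s_j\in\mathcal S_j$ and $s_0=\operatorname{tr}N_0$.

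Problem **SDP-Δ** is the relaxation of [1], [14] written in Clarke coordinates. It requires, for $j\ge1$,
$$s_j=\operatorname{diag}(DX_j),\quad \operatorname{diag}\big(T(X_jD-N_j)T^{\mathsf T}\big)=0,\quad \begin{bmatrix}W_{jj}&X_j\\X_j^{\mathsf H}&\rho_j\end{bmatrix}\succeq0. \tag{3}$$
Problem **SDP-T** requires only that the totals balance:
$$\sigma_j=\operatorname{tr}N_j . \tag{4}$$
Its feasible set is compact by Assumption 1, and we assume it is nonempty. By Lemma 1, OPF-C is SDP-T with the added constraint $\operatorname{rank}W=1$.

## III. Main Results

Call line $k$ *homogeneous* if $\operatorname{Im}\hat z_k$ is a multiple of $\operatorname{Re}\hat z_k$. Equivalently,
$$\hat z_k=\zeta_kG_k^{-1},\qquad G_k\succ0\text{ real},\qquad \zeta_k\in\mathcal Q:=\{d:\operatorname{Re}d>0,\ \operatorname{Im}d\ge0\}. \tag{5}$$
A transposed line is homogeneous with $G_k=\mathbb I$, whatever its mutual impedance. In general both $\zeta_k$ and $G_k$ may vary from line to line.

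For real positive definite $2\times2$ matrices $A,B,G$, define
$$P=A^{-1/2}\big(A^{1/2}GBGA^{1/2}\big)^{1/2}A^{-1/2},\qquad L=G^{-1}P,$$
$$F(A,B)=\operatorname{tr}(PA)=\Big(\operatorname{tr}(AGBG)+2\det G\sqrt{\det A\det B}\Big)^{1/2}. \tag{6}$$
The following lemma adapts the optimal coupling of two random vectors with given covariances [16] to complex voltages.

**Lemma 2.**

(a) $LAL^{\mathsf T}=B$.

(b) Let $\Xi,\Xi'\in\mathbb C^{2\times r}$ satisfy $\operatorname{Re}\Xi\Xi^{\mathsf H}=A$ and $\operatorname{Re}\Xi'\Xi'^{\mathsf H}=B$. Then $w=\operatorname{tr}(G\Xi'\Xi^{\mathsf H})$ satisfies $|w|\le F(A,B)$. Moreover, $w=e^{\mathrm i\theta}F(A,B)$ if and only if $\Xi'=e^{\mathrm i\theta}L\Xi$.

(c) For $c>0$ and real $E\succeq0$,
$$F(A,cB)=\sqrt c\,F(A,B),\qquad F(A+E,B+E)\ge F(A,B)+\operatorname{tr}(GE).$$

*Proof:* We have $PAP=GBG$. This gives (a), and also $\operatorname{tr}(GP^{-1}GB)=\operatorname{tr}(PA)$. The trace of a real symmetric matrix times a Hermitian matrix depends only on the real part of the latter. Therefore
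$$\big\|P^{-1/2}G\Xi'-e^{\mathrm i\theta}P^{1/2}\Xi\big\|_{\rm F}^2=2F(A,B)-2\operatorname{Re}(e^{-\mathrm i\theta}w)$$
for every $\theta$, which proves (b). The first part of (c) follows from (6). For the second, apply (b) to $\Xi=[A^{1/2}\ \ E^{1/2}]$ and $\Xi'=[LA^{1/2}\ \ E^{1/2}]$. ∎

For a homogeneous line $j\to k$, let $F_k$ and $L_k$ be given by $(A,B,G)=(A_j,A_k,G_k)$, and put $w_k=\operatorname{tr}(G_kW_{kj})$.

**Proposition 1.** Let $A_0=\operatorname{Re}(U_{\rm ref}U_{\rm ref}^{\mathsf H})$. Given matrices $A_k\succ0$ and numbers $w_k$ come from some $W\succeq0$ with $W_{00}=U_{\rm ref}U_{\rm ref}^{\mathsf H}$ if and only if
$$|w_k|\le F_k\qquad\text{for all lines }k. \tag{7}$$
If equality holds on every line, then $W=UU^{\mathsf H}$, where
$$U_0=U_{\rm ref},\qquad U_k=\frac{w_k}{F_k}L_kU_j\quad\text{for }j\to k. \tag{8}$$

*Proof:* Factor $W=\Xi\Xi^{\mathsf H}$, with one block row $\Xi_j$ per bus. Lemma 2(b) gives (7). If equality holds throughout, it also gives $\Xi_k=(w_k/F_k)L_k\Xi_j$. Since $\Xi_0=U_{\rm ref}\,\xi^{\mathsf H}$ for a unit vector $\xi$, we get $\Xi=U\xi^{\mathsf H}$.

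Conversely, if equality holds throughout, then (8) produces the given data by Lemma 2(a) and (b). In general, write each $w_k$ as the midpoint of two points of modulus $F_k$, and average the two resulting matrices. ∎

Thus (7) is a three-phase counterpart of Jabr's cone [3]. It involves one $4\times4$ block of $W$ per line, so SDP-T reduces to a problem of size linear in $n$.

### A. Exactness with Limits on Each Leg

For $j\to k$, put $\tau_k=\operatorname{tr}(G_kA_k)$ and $\tau_k'=\operatorname{tr}(G_kA_j)$. The total powers sent into line $k$ from buses $k$ and $j$ are
$$S_k=\frac{\tau_k-w_k}{\bar\zeta_k},\qquad S_k'=\frac{\tau_k'-\bar w_k}{\bar\zeta_k}=\zeta_k\ell_k-S_k, \tag{9}$$
where $\ell_k=(\tau_k+\tau_k'-2\operatorname{Re}w_k)/|\zeta_k|^2\ge0$. With $S_0=0$, the balance equations become
$$\sigma_j=S_j+\sum_{k:\,j\to k}S_k' . \tag{10}$$
By Proposition 1, SDP-T is equivalent to minimizing $f(s)$ over $(A,w,s)$ subject to (2), (7), (10) and $s_j\in\mathcal S_j$.

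To state the second condition below, suppose that $\operatorname{Re}\sigma_l\le p_l^{\max}$ and $\operatorname{Im}\sigma_l\le q_l^{\max}$ on $\mathcal S_l$ for $l\ge1$. Let $\hat P_k$ and $\hat Q_k$ be the positive parts of $\sum p_l^{\max}$ and $\sum q_l^{\max}$, summed over the subtree rooted at $k$. Let $\tau_k^{\min}>0$ be a lower bound on $\tau_k$ under (2). Define
$$\Phi_k(d)=d-\frac{2\zeta_k}{\tau_k^{\min}}\big(\hat P_k\operatorname{Re}d+\hat Q_k\operatorname{Im}d\big).$$

**C1.** Each $\mathcal S_j$ is closed under decreasing real and imaginary parts. The cost is strictly increasing in every real injection and nondecreasing in every reactive injection.

**C2.** The injection $s_0$ is unconstrained, and $f$ is strictly increasing in $p_0$ and independent of $q_0$. No upper voltage limit at a bus $j\ge1$ is active at any optimal solution of SDP-T. For every path of lines $k_1,\dots,k_t$ toward the root, $\Phi_{k_t}\circ\dots\circ\Phi_{k_2}(\zeta_{k_1})\in\mathcal Q$.

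C1 is load over-satisfaction. The path condition in C2 is that of [6]. If no subtree can export real or reactive power, each $\Phi_k$ is the identity, and the path condition holds for all demands. Under C2 the loads may be fixed and arbitrarily unbalanced.

**Theorem 1.** Suppose all lines are homogeneous and C1 or C2 holds. Then every optimal solution of SDP-T has $\operatorname{rank}W=1$, and (8) and Lemma 1 turn it into a globally optimal solution of OPF-C.

*Proof:* By Proposition 1, it suffices to show that (7) is tight at every optimum. Suppose that $|w_m|<F_m$ on some line $m$.

Assume C1. Add a small real $\epsilon>0$ to $w_m$. By (9), the totals at both ends of the line fall by $\epsilon/\bar\zeta_m\in\mathcal Q$. Spread each decrease equally over the legs. The new point is feasible and cheaper, a contradiction.

Assume C2. As in [6], we reduce the loss on line $m$ and pass the saving to the root. The new issue is to keep the matrix constraints (7) while doing so. From (9),
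$$\tau_k\tau_k'-|w_k|^2=|\zeta_k|^2\big(\tau_k\ell_k-|S_k|^2\big),$$
so (7) is equivalent to
$$\ell_k-\frac{|S_k|^2}{\tau_k}\ \ge\ \frac{1}{|\zeta_k|^2}\Big(\tau_k'-\frac{F_k^2}{\tau_k}\Big). \tag{11}$$

*A move on line $k$.* Take $\delta\in\mathbb C$ and $\kappa\in\mathbb R$. Set $\delta'=\delta-\zeta_k\kappa$ and
$$h=2\operatorname{Re}(\bar\zeta_k\delta)-|\zeta_k|^2\kappa=\operatorname{Re}\big(\bar\zeta_k(\delta+\delta')\big).$$
Suppose $h\ge0$, and let $E=(h/\tau_k)A_k$. Make the following changes:

- Add $E$ to $A_k$, and add $h-\bar\zeta_k\delta$ to $w_k$.
- For each strict descendant $l$ of $k$, add $E$ to $A_l$ and $\operatorname{tr}(G_lE)$ to $w_l$.

On each line $l$ below $k$, the powers $S_l,S_l'$ do not change, and (7) persists by Lemma 2(c). On line $k$, the quantities $\tau_k,S_k,\ell_k,S_k'$ change by $h,\delta,\kappa,-\delta'$, respectively. The matrix $A_k$ has only been rescaled, so by Lemma 2(c) the right side of (11) is unchanged. The left side increases by at least
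$$\kappa-\big(|S_k+\delta|^2-|S_k|^2\big)/\tau_k . \tag{12}$$

*Passing the saving to the root.* Let $m=k_1,\dots,k_r$ be the lines from $m$ to the root. On line $m$, make the move with $\delta=0$ and $\kappa=-\epsilon$. Here $h>0$, and (11) persists for small $\epsilon$ because it was strict. The output is $\delta'=\epsilon\zeta_m$.

On each later line $k=k_t$, take $\delta$ to be the preceding output $\delta'$. By (10), this restores $\sigma_k$. Suppose inductively that $\delta=\epsilon d+O(\epsilon^2)$, where $d=\Phi_{k_{t-1}}\circ\dots\circ\Phi_{k_2}(\zeta_m)\in\mathcal Q$. Choose
$$\kappa=\max\Big\{\frac{2\epsilon}{\tau_k^{\min}}\big(\hat P_k\operatorname{Re}d+\hat Q_k\operatorname{Im}d\big),\ \frac{|S_k+\delta|^2-|S_k|^2}{\tau_k}\Big\}.$$
Then (12) is nonnegative. Summing (10) over the subtree at the original optimum gives $\operatorname{Re}S_k\le\hat P_k$ and $\operatorname{Im}S_k\le\hat Q_k$. Hence $\kappa$ equals the first entry of the maximum up to $O(\epsilon^2)$, and $\delta'=\epsilon\Phi_k(d)+O(\epsilon^2)$. Since $\zeta_k$, $d$ and $\Phi_k(d)$ lie in $\mathcal Q$, we have $h>0$ for small $\epsilon$. This completes the induction.

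After the last move, all $\sigma_j$ with $j\ge1$ have their original values, so we keep the original $s_j$. The substation power $p_0$ has fallen by $\operatorname{Re}\delta'>0$. Each $A_j$ has increased by a positive semi-definite matrix of size $O(\epsilon)$, so (2) still holds. This contradicts optimality. ∎

Following [9], call a bus *critical* if its injection enters the cost or if one of its injection bounds is active at the optimum.

**Corollary 1.** Suppose all lines are homogeneous, $f$ is linear, each $\mathcal S_j$ is a box with nonempty interior, and SDP-T has a unique optimal $W$. If no two critical buses are adjacent and no bus is critical for both reasons, then $\operatorname{rank}W=1$.

*Proof:* Suppose $|w_k|<F_k$. One end of line $k$ is not critical, and it can absorb any small change of its total at no cost. The other end either does not enter the cost or has no active bound. In both cases it has a small feasible change that alters its total without raising the cost. By (9), a small nonzero change of $w_k$ produces that change. This gives a second optimal $W$, a contradiction. ∎

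### B. Convexity with Limits on Three-phase Totals

Now let all lines be transposed, so that $\hat z_k=\zeta_k\mathbb I$. We model each device as a three-phase converter with a common DC link. It may draw any current vector, subject to limits on its total power and on the sum of its squared phase currents. A bus may have any number of devices, including none. The substation counts as a device at bus $0$.

Bus $j$ has one *terminal* $t$ for each incident line and each device. Let $c_t\in\mathbb C^2$ be the current from the bus into terminal $t$, so that $\sum_tc_t=0$. Define
$$v_j=\|U_j\|^2,\qquad S_t=c_t^{\mathsf H}U_j,\qquad \ell_t=\|c_t\|^2 .$$
Thus $v_j$ is the mean of the three squared line-to-line voltages. Let $\mathcal X$ be the set of all $(v,S,\ell)$ that arise from solutions of Kirchhoff's and Ohm's laws with $U_0=U_{\rm ref}$ and all $U_j\ne0$.

**Theorem 2.** The set $\mathcal X$ is convex. It consists exactly of the points with $v_0=\|U_{\rm ref}\|^2$ and all $v_j>0$ that satisfy the following conditions. On each line $j\to k$, with terminals $t$ at $j$ and $t'$ at $k$,
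$$\ell_{t'}=\ell_t,\quad S_t+S_{t'}=\zeta_k\ell_t,\quad v_k=v_j-2\operatorname{Re}(\bar\zeta_kS_t)+|\zeta_k|^2\ell_t . \tag{13}$$
At each bus $j$, with $S_{(j)}$ the vector of its terminal powers, some Hermitian matrix $\rho_j$ satisfies
$$\begin{bmatrix}v_j&S_{(j)}^{\mathsf T}\\ \bar S_{(j)}&\rho_j\end{bmatrix}\succeq0,\qquad (\rho_j)_{tt}=\ell_t,\qquad \rho_j\mathbf 1=0. \tag{14}$$

*Proof:* At a point of $\mathcal X$, Ohm's law gives (13), and the Gram matrix of $U_j$ and the $c_t$ gives (14).

Conversely, assume (13) and (14). Positive semi-definiteness and $\rho_j\mathbf 1=0$ imply $\sum_tS_t=0$. The Schur complement $\rho_j-\bar S_{(j)}S_{(j)}^{\mathsf T}/v_j$ is therefore the Gram matrix of vectors that sum to zero. Their lengths are
$$h_t=\sqrt{\ell_t-|S_t|^2/v_j},$$
so no $h_t$ exceeds the sum of the others.

It follows that there are $d_t\in\mathbb C$ with $|d_t|=h_t$ and $\sum_td_t=0$. Indeed, order the lengths decreasingly. The continuous function $|\sum_{t\ge2}h_te^{\mathrm i\theta_t}|$ is at least $h_1$ for equal angles and at most $h_1$ for alternating signs, so it takes the value $h_1$.

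We now build the phasors from the root outward. Suppose $U_j$ is known and $\|U_j\|^2=v_j$. Choose a unit vector $n_j\perp U_j$, and set
$$c_t=\frac{\bar S_t}{v_j}U_j+d_tn_j . \tag{15}$$
These currents sum to zero and have the prescribed $S_t$ and $\ell_t$. If $j\ne0$, the current into the parent line was fixed at the previous step, with the correct power and norm. Its component along $n_j$ thus has modulus $h_t$. Multiplying all the $d_t$ by one unit scalar makes (15) agree with it.

For each line $j\to k$, put $U_k=U_j-\zeta_kc_t$ and $c_{t'}=-c_t$. By (13), $\|U_k\|^2=v_k$, $c_{t'}^{\mathsf H}U_k=S_{t'}$ and $\|c_{t'}\|^2=\ell_{t'}$. The induction continues at $k$. ∎

Hence every OPF with convex cost and convex constraints in $(v,S,\ell)$ is a convex program. Fixed loads, negative prices, binding upper voltage limits and current ratings are all allowed. If the phasors must be balanced, the same class contains the NP-hard problem of [2].

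Rank-two completions on trees and rank-two solutions of OPF relaxations are known [17], [18]. Theorem 2 shows that rank two also suffices when bus currents are constrained, and that the negative sequence supplies the second dimension physically. The resulting unbalance need not accumulate along the feeder.

**Corollary 2.** Suppose the source is balanced and each bus has one device, with no current rating. Take any point of the single-phase cone relaxation: (13), power balance, $v_0=\|U_{\rm ref}\|^2$, $v_j>0$, and $|S_t|^2\le v_j\ell_t$ on the lines. It is realized by phasors in which the negative-sequence part of every $U_j$ has norm at most $\nu\|U_j\|$, where
$$\nu=\max_{j\to k}|\zeta_k|\sqrt{\ell_t/v_k}$$
is the largest relative voltage drop across a single line.

*Proof:* Each device can supply whatever current its bus needs, so the phase of $d_t$ in (15) is free on every child line. Let $e_+,e_-$ be the unit sequence vectors. Suppose $U_j$ is a complex multiple of $\cos\psi_j\,e_++\sin\psi_j\,e_-$, with $\psi_0=0$. Take $n_j=-\sin\psi_j\,e_++\cos\psi_j\,e_-$.

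The component of $U_k$ along $n_j$ is $-\zeta_kd_t$. Write its modulus as $\sqrt{v_k}\sin\theta_k$, with $0\le\theta_k\le\pi/2$ and $\sin\theta_k\le\nu$. By choosing the phase of $d_t$, we can give $U_k$ the same form as $U_j$, with $\psi_k=\psi_j\pm\theta_k$ for either sign. Take the sign opposite to that of $\psi_j$. Then $|\psi_k|\le\max\{|\psi_j|,\theta_k\}$, and the claim follows by induction. ∎

## IV. Model Equivalence

We return to the network without compensators and to its relaxation SDP-Δ.

**Theorem 3.** Suppose SDP-T has a feasible point with $W_{jj}\succ0$ for all $j\ge1$. Then, for arbitrary lines, the infimum of SDP-Δ equals the optimal value of SDP-T. If the hypotheses of Theorem 1 or Corollary 1 also hold, then:

(a) This infimum is the optimal value of OPF-C.

(b) The second largest eigenvalue of $W$ tends to zero along every minimizing sequence of SDP-Δ. In particular, every optimal $W$ has rank one.

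(c) The infimum is attained if and only if OPF and OPF-C have the same optimal value. Otherwise $\sum_j\operatorname{tr}\rho_j\to\infty$ along every minimizing sequence.

*Proof:* Summing the equations in (3) gives (4). Conversely, let $(W,s)$ be feasible for SDP-T with $W_{jj}\succ0$ for $j\ge1$. Set
$$X_j=\tfrac13N_jD^{\mathsf T}+x_j\mathbf 1^{\mathsf T},\qquad \rho_j=X_j^{\mathsf H}W_{jj}^{-1}X_j .$$
Then $X_jD=N_j$ and $\operatorname{diag}(DX_j)=\frac13\operatorname{diag}(DN_jD^{\mathsf T})+Dx_j$. The first term has sum $\operatorname{tr}N_j=\sigma_j$, and $Dx_j$ is an arbitrary zero-sum vector. So some $x_j$ makes (3) hold. By convexity and the hypothesis, such points $(W,s)$ are dense in the feasible set of SDP-T. The two values are therefore equal.

Under the further hypotheses, every optimal $W$ of SDP-T has rank one, which gives (a). Along a minimizing sequence of SDP-Δ, the pairs $(W,s)$ stay in a compact set, and all their limit points are optimal for SDP-T. This gives (b).

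If OPF and OPF-C have the same value, an optimal solution of OPF attains the infimum. Conversely, let the infimum be attained. Then $W=UU^{\mathsf H}$ by (b). As in [1, Lemma 1], the semi-definite constraint in (3) forces $X_j=U_jI_{\Delta,j}^{\mathsf H}$ for some $I_{\Delta,j}$. No entry of $TU_j$ vanishes, because $A_j\succ0$. Hence (3) gives (1b) with $q^c=0$, and the two values agree. Finally, if $\sum_j\operatorname{tr}\rho_j$ is bounded along a subsequence, then so are the $X_j$, and a limit point attains the infimum. ∎

Part (b) gives the rank condition requested in [1]. Part (c) shows that a numerically rank-one $W$ does not by itself certify exactness.

**Example 1.** Take two buses, $z=0.03\,\mathbb I$, a balanced source with unit phase voltages, and limits of $\pm10\%$. Put a fixed real load of $0.98$ on leg $ab$ and nothing on the other legs. Minimize $p_0$.

In OPF the current uses two conductors, so $p_0=0.98+0.02p_0^2$ and the optimum is $p_0=1$. In SDP-T, the Cauchy–Schwarz inequality gives $p_0\ge0.98+0.01p_0^2$, with equality only for balanced currents. The optimum is $p_0\approx0.9898$, and C2 holds. The average of these two operating points has $W_{11}\succ0$, so Theorem 3 applies. SDP-Δ therefore reports less than half of the true loss while its eigenvalue ratio tends to zero.

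**Remark 1.** On the IEEE 37-bus feeder, [1, Table III] reports a cost of $100.00$ without a penalty on $\operatorname{tr}\rho_j$, and about $104.8$ once the penalty removes the constraint violation. That feeder is not literally covered by our hypotheses, but this is the behavior described by Theorem 3(c).

## V. Limits of Exactness

Theorem 1 uses homogeneous lines, three-wire operation, and free exchange of power between phases. We show that under C1 none of the three can be dropped.

### A. Other Line Types

**Theorem 4.** For every impedance $\hat z$ that is not homogeneous, there is an instance satisfying Assumption 1 and C1, with all lines equal to $\hat z$, in which SDP-T has a strictly smaller value than OPF-C.

*Proof:* Attach bus $1$ to the substation and leaves $2,\dots,n$ to bus $1$. Let $U_{\rm ref}=(1,\mathrm i)^{\mathsf T}$, and fix every line-to-line magnitude at its source value. Then $A_j=\mathbb I$ for all $j$. Impose only upper injection bounds, too large to matter. For a small $\eta>0$, take
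$$f=\operatorname{Re}\Big(\sigma_0+\sigma_1+(1+\eta)\sum_{k\ge2}\sigma_k\Big).$$
Let $\hat y=\hat z^{-1}$. This matrix is symmetric and $\operatorname{Re}\hat y\succ0$. Line $k\ge2$ contributes to $f$ a constant minus $\operatorname{Re}\operatorname{tr}(W_{1k}M)$, where
$$M=\hat y^{\mathsf H}+(1+\eta)\hat y=(2+\eta)\operatorname{Re}\hat y+\mathrm i\eta\operatorname{Im}\hat y .$$

At a rank-one point, each $U_j$ is a unit multiple of $(1,\pm\mathrm i)^{\mathsf T}$. So $|\operatorname{tr}(W_{1k}M)|$ equals $|\operatorname{tr}M|$ or $|M_{11}-M_{22}\pm2\mathrm iM_{12}|$. At $\eta=0$ these are the sum and the difference of two positive eigenvalues. Hence $|\operatorname{tr}(W_{1k}M)|\le|\operatorname{tr}M|$ for small $\eta$.

In SDP-T, choose a unitary $Q$ with $\operatorname{tr}(QM)=\|M\|_*$, the nuclear norm. Take $W=\Xi\Xi^{\mathsf H}$ with
$$\Xi_0=[U_{\rm ref}\ \ 0],\qquad \Xi_1=[0\ \ \mathbb I],\qquad \Xi_k=[0\ \ Q^{\mathsf H}].$$
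This point is feasible and has $W_{1k}=Q$.

The equality $\|M\|_*=|\operatorname{tr}M|$ holds only if a unit multiple of $M$ is positive semi-definite. That multiple would be both Hermitian and symmetric, hence real, and $\hat z$ would be homogeneous. So the relaxation gains a fixed positive amount on each of the $n-1$ leaf lines. The contribution of line $1$ is bounded independently of $n$. Taking $n$ large proves the claim. ∎

### B. A Neutral Conductor

Theorem 1 of [9] concerns wye networks on trees with linear cost. It assumes that the voltage and injection bounds can be met strictly and that the relaxation has a unique optimum. It also assumes that no two critical buses are adjacent and that no bus is critical for both reasons. It concludes that the optimum has rank one.

**Proposition 2.** There is a two-bus network that satisfies all these hypotheses and whose unique optimal $W$ has rank two.

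*Proof:* Work in phase coordinates, with $W$ relaxing $VV^{\mathsf H}$. Let $z=\mathbb I+\mathbf 1\mathbf 1^{\mathsf T}$, which models three phase conductors and a neutral, each of unit resistance. Then $z^{-1}=\frac14\mathbb I+\frac34\Pi$, where $\Pi$ projects onto $\mathbf 1^\perp$. Let
$$V_0=\alpha:=(1,e^{-2\pi\mathrm i/3},e^{2\pi\mathrm i/3})^{\mathsf T}.$$
Require $0.9\le|V_j^\phi|\le1.1$, impose no injection bounds, and minimize the total real injection at bus $1$. Only bus $1$ is critical, and $V_1=\alpha$ meets the bounds strictly.

The matrices $W\succeq0$ with $W_{00}=\alpha\alpha^{\mathsf H}$ are those with $W_{10}=m\alpha^{\mathsf H}$ and $W_{11}=mm^{\mathsf H}+C$, where $C\succeq0$. The cost is
$$\tfrac14\operatorname{tr}W_{11}+\tfrac34\big\|\Pi m-\tfrac23\alpha\big\|^2+\tfrac34\operatorname{tr}(\Pi C)-1\ \ge\ \tfrac34(0.81)-1 .$$
Equality requires $m=\frac23\alpha+\mu\mathbf 1$, $C=c\mathbf 1\mathbf 1^{\mathsf T}$, and
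$$\tfrac49+|\mu|^2+c+\tfrac43\operatorname{Re}(\bar\mu\alpha_\phi)=0.81\quad\text{for all three }\phi .$$
The only solution is $\mu=0$ and $c=0.81-\frac49>0$. The corresponding $W$ has rank two. ∎

The proof in [9] infers Slater's condition from strictness of the scalar bounds. With more than one phase, the rank-one block $W_{00}$ rules out $W\succ0$, and the multipliers used there need not exist. By compactness, the gap in Proposition 2 survives when a small multiple of the substation's real power is added to the cost. The cost and injection sets then satisfy C1.

### C. Power Constrained on Each Phase

Here we use the full model of [1]. There are no compensators, and the substation has a separate bound and price on each phase.

**Theorem 5.** Fix a line impedance $z$ with rational real and imaginary parts, and let $V_0=\alpha$. Suppose that all loads are delta connected, or that all are wye connected and $z$ is not diagonal. Then OPF is NP-hard on star networks whose lines all equal $z$. This holds even when injections have only upper bounds, the cost is linear with positive coefficients, and there are no voltage limits.

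The excluded case, wye loads with diagonal $z$, consists of three single-phase networks, for which the relaxation is exact [4], [5].

*Proof:* We reduce from Partition, using a star as in [2]. The input is positive integers $a_1,\dots,a_n$ with sum $a$. Attach $n$ leaves to the substation. All constants below depend only on $z$.

Let $K=\mathbb I$ for wye loads and $K=\Gamma$ for delta loads, and call the rows of $K$ *ports*. Put $Z=KzK^{\mathsf T}$ and $u=K\alpha$. With port currents $I_j\in\mathbb C^3$ and $\circ$ denoting the entrywise product,
$$s_j=(u+ZI_j)\circ\bar I_j,\qquad s_0=-\alpha\circ K^{\mathsf T}\sum_j\bar I_j .$$
Let ports $1,2$ be $a,c$ in the wye case and $ab,bc$ in the delta case. After a cyclic relabeling of the phases, $Z_{12}\ne0$. For delta loads this holds because $Z$ has zero row sums and a nonzero diagonal.

*Prices.* Let $\lambda=e^{\mathrm i\vartheta}(\eta,\eta,1)$ with $\pi/6<\vartheta<\pi/3$ and $\eta>0$. Define $\mu$ by $\bar\mu\circ u=K(\bar\lambda\circ\alpha)$. Each $\mu_k$ has argument within $\pi/6$ of $\vartheta$, so it has positive real and imaginary parts. Also $\mu_1=\eta e^{\mathrm i\vartheta}$, while $\mu_2$ has a nonzero limit as $\eta\to0$. The terms linear in the currents cancel in
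$$\operatorname{Re}\Big(\lambda^{\mathsf H}s_0+\sum_j\mu^{\mathsf H}s_j\Big)=\sum_jH(I_j),\qquad H(I)=\operatorname{Re}\sum_k\bar\mu_k(ZI)_k\bar I_k . \tag{16}$$

Let $\{d_1,d_2\}=\{1,\mathrm i\}$. Evaluate $H$ at $I_k=-\bar d_k\xi_k/\bar u_k$ for $k=1,2$, with $\xi_k$ real and the third current zero. The result is $h_{11}\xi_1^2+2h_{12}\xi_1\xi_2+h_{22}\xi_2^2$, where
$$h_{kk}=\frac{\operatorname{Re}(\bar\mu_kZ_{kk})}{|u_k|^2}>0,\qquad 2h_{12}=\operatorname{Re}\frac{\bar\mu_2Z_{12}\bar d_1d_2}{\bar u_1u_2}+O(\eta).$$
Choose $\vartheta$ so that $\bar\mu_2Z_{12}/(\bar u_1u_2)$ is not real at $\eta=0$. Order $d_1,d_2$ so that $h_{12}$ has a positive limit. Since $h_{11}=O(\eta)$, we can fix $\eta$ with $h_{12}>\sqrt{h_{11}h_{22}}$. In the variables $x=\sqrt{h_{11}}\,\xi_1$ and $y=\sqrt{h_{22}}\,\xi_2$, the form becomes $(x+y)^2+\gamma xy$ with $\gamma>0$.

*The instance.* At each leaf, bound all six real coordinates of $s_j$ above by zero. Define $x_j,y_j\ge0$ as above from $\xi_k=-\operatorname{Re}(\bar d_ks_{jk})$. Let $m\ge0$ be minus the sum, over all leaves, of the other four coordinates. Put $\epsilon=c/(n^2a^3)$ for a small constant $c$, and $\delta=\epsilon a$.

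Let $f$ be the left side of (16) plus $\beta m-2\epsilon\sum_ja_j(x_j+y_j)$. Fix $\beta>0$ small enough that all cost coefficients are positive. At the substation, impose
$$\operatorname{Re}(\bar d_1s_0^a)\le b_1\delta/2+C\delta^2,\qquad \operatorname{Re}(\bar d_2s_0^c)\le b_2\delta/2+C\delta^2, \tag{17}$$
and bound the other four coordinates above by $C\delta$. Here $b_k=h_{kk}^{-1/2}$ for wye loads and $b_k=\frac12h_{kk}^{-1/2}$ for delta loads. The constant $C$ is chosen below. We ask whether some feasible point has $f+\epsilon^2\sum_ja_j^2\le C\delta^3$.

*Estimates.* At a feasible point, all real and reactive consumptions and losses are nonnegative, and their sum is $O(\delta)$. Hence $\sum_{j,k}|s_{jk}|=O(\delta)$ and all voltage drops are $O(\sqrt\delta)$. It follows that $I_{jk}=O(|s_{jk}|)$, and then that $I_{jk}=\bar s_{jk}/\bar u_k+O(\delta|s_{jk}|)$. Substituting into (16) gives
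$$f+\epsilon^2\sum_ja_j^2=\sum_j\big[(x_j+y_j-\epsilon a_j)^2+\gamma x_jy_j\big]+(\beta+O(\delta))m+O(\delta^3). \tag{18}$$
Port $2$ does not touch phase $a$, and port $1$ does not touch phase $c$. The left sides of (17) are therefore $b_1\sum_jx_j$ and $b_2\sum_jy_j$, up to $O(m+\delta^2)$.

*A partition gives a feasible point.* Put $(x_j,y_j)=(\epsilon a_j,0)$ on one part and $(0,\epsilon a_j)$ on the other, with $m=0$. By the implicit function theorem, each leaf has a power flow solution with $I_j=O(\|s_j\|)$. The estimates above hold for it with constants independent of $C$. For large $C$, it meets all the bounds and the cost threshold.

*A feasible point gives a partition.* If the threshold is met, (18) gives $m=O(\delta^3)$. It also places each $(x_j,y_j)$ within $O(\delta^{3/2})$ of $(\epsilon a_j,0)$ or $(0,\epsilon a_j)$. This splits the leaves into two classes. By (17), the sum of the $a_j$ in each class is at most
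$$a/2+O(n\delta^{3/2}/\epsilon)=a/2+O(\sqrt c).$$
For small $c$ the error is below $1/2$, so both sums equal $a/2$.

Rounding the cost coefficients and the bounds (17) to precision $\delta^3$ affects none of these estimates, and gives rational data of polynomial length. ∎

All feasible voltages in this construction are within $O(\delta)$ of the source voltage. The theorem therefore also holds with any fixed voltage band around the nominal value.

## VI. Discussion and Future Work

The exactness results have practical limits. Theorem 1 assumes a compensator without a rating at every bus, although Theorem 3 needs no hardware. Untransposed overhead lines are usually not exactly homogeneous. Theorem 4 shows that exactness can then fail, and it would be useful to bound the gap by the distance from (5).

Theorem 2 limits mean-square voltages and currents rather than those of individual phases. An optimum may dissipate power deliberately through negative-sequence currents. Corollary 2 bounds the resulting voltage unbalance, but only for unrated devices.

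Theorem 5 gives weak NP-hardness and uses unequal phase prices. It does not exclude exactness results for uncompensated networks under further assumptions on prices and loading.

## VII. Conclusion

On three-wire radial networks with homogeneous lines, delta-connected compensators restore the single-phase exactness theory for unbalanced loads and line-to-line voltage limits. With transposed lines and limits on three-phase totals, the feasible set is convex outright. The existing relaxation for delta connections solves the compensated problem, and under the same conditions it is exact precisely when compensation has no value. Other line types, a neutral conductor, and per-phase power constraints each destroy the guarantee given by load over-satisfaction.
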